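# Composition Theorems with Few Differential Privacy Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of differential privacy (DP) constraints needed to describe the composition of $f$-DP mechanisms is determined. For every $f$ that is $\varepsilon$-DP with $\varepsilon\le1$, and every $k$, the $k$-fold composition of $f$ is reproduced by that of a guarantee with $O(\log^{1/4}(1/\beta))$ constraints. The resulting bound is valid everywhere, and at all type I errors in $[\beta,1/2]$ it loses only an absolute number of $\varepsilon$-DP queries. The order $\log^{1/4}(1/\beta)$ is optimal. Two constraints suffice for long compositions, whereas approximating $f$ from below can require $\Omega(\sqrt k)$. The proofs rest on a closed form for the trade-off function of a heterogeneous composition that is exact up to a constant number of queries.

## I. Introduction

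Cadir, Najib and Shkel [1], [2] compute the exact composition of mechanisms that satisfy several DP constraints at once, and use it to approximate $f$-DP composition. We ask how many constraints such an approximation needs. The answer does not grow with the number of mechanisms, provided that the approximation is allowed to cross $f$.

### A. Differential Privacy and $f$-DP

A mechanism is $f$-DP [4] if every test between neighboring databases with type I error $t$ has type II error at least $f(t)$. The $(\varepsilon,\delta)$-DP constraint [3], [5] is the case
$$f_{\varepsilon,\delta}(t)=\max\{0,\ 1-\delta-e^{\varepsilon}t,\ e^{-\varepsilon}(1-\delta-t)\}.$$
A guarantee *with $n$ constraints* is a maximum of $n$ such functions, and the case $n=2$ is called double-DP. We write $r=f_{\varepsilon,0}$ for randomized response, the worst single $\varepsilon$-DP query.

### B. Composition Theorems

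The adaptive composition of $f_i$-DP mechanisms is $f_1\otimes\dots\otimes f_k$-DP, and this is tight [4]. The $k$-fold product is known for one constraint [5], one constraint with a total variation bound [7], two constraints [1], and $n$ constraints [2]. The last formula is a mixture of $\binom{k+n-1}{n-1}$ regions, so it is useful only for small $n$. Exact heterogeneous composition is #P-complete [6].

For general $f$, the method of [1], [2] chooses $g\le f$ with few constraints and composes $g$. The pessimistic discretization of [10] is also of this form. The numerical accountants of [8], [9] use grids whose size grows with $k$ and with the required accuracy.

Rényi divergences compose additively [11], but their optimal black-box conversion to $f$-DP is lossy even for the Gaussian mechanism [12]. Mu, Pomatto, Strack and Tamuz [13] show that they determine the comparison of the $k$-fold products of two fixed bounded experiments up to $o(k)$ copies. The saddle-point accountant [14] approximates the privacy curve from the same data.

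### C. Our Contributions

We measure the quality of an approximation in queries.

**Definition 1 (Certificate).** Let $F$ and $G$ be trade-off functions. We say that $G$ *certifies $F$ with overhead $m$ down to level $\beta$* if
$$F\otimes r^{\otimes 2m}\ \le\ G\otimes r^{\otimes m}\ \le\ F, \tag{1}$$
where the right inequality holds on $[0,1]$ and the left one on $[\beta,1/2]$.

Thus $G\otimes r^{\otimes m}$ is a valid guarantee. On $[\beta,1/2]$ it is at least as good as exact accounting with $2m$ more queries. Write $\ell=\log(1/\beta)$.

The main result, Theorems 3 and 4, is that $\Theta(\ell^{1/4})$ constraints are sufficient and, in the worst case, necessary to certify $f^{\otimes k}$ by some $g^{\otimes k}$ with constant overhead. The upper bound also covers heterogeneous compositions. Theorem 2 shows that a double-DP guarantee depending only on $f$ and $\varepsilon$ suffices for long compositions. In contrast, the requirement $g\le f$ forces $\Omega(\sqrt k)$ constraints for the Laplace mechanism (Proposition 1).

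Since our approximations may cross $f$, their validity needs a new argument. Theorem 1 supplies it: for compositions, comparison of Rényi divergences implies comparison of trade-off functions after $O(1)$ extra queries. This replaces the $o(k)$ of [13] by a constant and allows the factors to differ.

Section II gives preliminaries and Section III the composition theorems. Section IV determines the number of constraints, and Section V concludes. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

## II. Preliminaries

### A. Hypothesis Testing and Rényi Curves

Let $f=f(P_0,P_1)$ be the trade-off function for testing $P_0$ against $P_1$, and let $L=\log(dP_1/dP_0)$. Tensor products correspond to product distributions. We call $f$ *$\varepsilon$-DP* if $|L|\le\varepsilon$, and *symmetric* if $f=f^{-1}$. An *$\varepsilon$-composition* is a finite tensor product of $\varepsilon$-DP functions, symmetric or not. Define
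$$\Lambda_f(z)=\log \mathbb E_0e^{zL},\qquad \rho_f(z)=\frac{\Lambda_f(z)}{z(z-1)},\qquad I_f(z)=z\Lambda_f'(z)-\Lambda_f(z),$$
with $\rho_f$ extended continuously to $z=0,1$. For $z>0$, $z\rho_f(z)$ is the Rényi divergence $D_z(P_1\|P_0)$.

All three functions add under $\otimes$. The function $I_f(z)=\int_0^zu\Lambda_f''(u)\,du$ is nonnegative and nondecreasing for $z\ge0$. By data processing, $g\le f$ implies $\rho_g\ge\rho_f$.

Let $K$ be the log-Laplace transform of a sum of independent variables, each ranging in an interval of length $2$. Exponential tilting preserves independence and the ranges. Hence
$$|K'''|\le2K'',\qquad |K''''|\le4K'',\qquad K''(u)\le e^{2|u-v|}K''(v). \tag{2}$$

### B. Privacy Profiles

For symmetric $f$ with bounded $L$, and $u\ge0$, the privacy profile is
$$\delta_f(u)=\mathbb E_0(e^L-e^u)_+=\sup_{t\le1/2}\{1-f(t)-e^ut\}.$$
Taylor's formula for $x^z$ at $x=1$, with integral remainder, gives
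$$e^{\Lambda_f(z)}=1+z(z-1)\int_0^\infty\delta_f(u)\big(e^{(z-1)u}+e^{-zu}\big)\,du. \tag{3}$$
Suppose that $f\le g$ on $[\beta,1/2]$. For $t<\beta$ we have $1-g(t)\le1-f(\beta)$, so
$$\delta_g(u)\le\delta_f(u)+\beta e^u. \tag{4}$$
This translates (1) into $(\varepsilon,\delta)$ terms.

### C. Mixtures of Randomized Responses

**Assumption 1.** Except in Theorem 1, Corollary 1 and Remark 1, we assume $0<\varepsilon\le1$. We also let $\ell\ge2$ and $\beta=e^{-\ell}$.

A symmetric $\varepsilon$-DP function is a mixture of randomized responses, as in [1]. We use this fact in the following form. Put $a=\varepsilon/2$ and $s=\varepsilon(z-1/2)$. Such functions correspond to the even measures $\nu$ on $[-1,1]$ with $\int e^{ay}d\nu=1$, through
$$dP_0=e^{-ay}d\nu,\qquad dP_1=e^{ay}d\nu,\qquad L=\varepsilon y.$$
The slopes of $f$ are $-e^{\varepsilon y}$. So $f$ has at most $n$ constraints exactly when $|y|$ takes at most $n$ values.

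Let $M_f(s)=\int e^{sy}d\nu$ and $K_f(s)=\log M_f(s)=\Lambda_f(z)$. Both are even and convex, $K_f(\pm a)=0$, and $1/2\le M_f(0)\le1$. Moreover,
$$\rho_f(z)=\frac{\varepsilon^2K_f(s)}{s^2-a^2},\qquad \rho_r(z)\ge\frac{\varepsilon^2}{3(1+|s|)}. \tag{5}$$
The inequality follows from the mean value theorem for $x\mapsto\log\cosh\sqrt x$ and from $\tanh x\ge x/(1+x)$.

The next lemma is a Gauss–Radau quadrature. Similar extremal representations are used for information combining in [19].

**Lemma 1.** Let $f$ be symmetric and $\varepsilon$-DP, and let $\xi_1,\dots,\xi_N>0$ be nodes, with repetitions allowed. There is a symmetric $\varepsilon$-DP function $g$ with at most $N+1$ constraints such that

1. $M_g-M_f$ vanishes at the zeros of $(s^2-a^2)\prod_j(s^2-\xi_j^2)^2$, with at least the same multiplicities;
2. $\rho_g\ge\rho_f$ on $\mathbb R$.

The proof is in Appendix A.

## III. Composition Theorems

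### A. Heterogeneous Composition

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For an $\varepsilon$-composition $F$, set
$$A_{F,x}(z)=(z-1)\Big(\frac{x^2}{z}-2\rho_F(z)\Big)=x^2-\frac{2\Lambda_F(z)+x^2}{z}.$$
Define $h_F$ on $(0,1)$ by $h_F(\Phi(-x))=\Phi(Y_F(x))$, where
$$Y_F(x)=\begin{cases}\sqrt{\sup_{z\ge1}A_{F,x}(z)}-\sqrt{\sup_{0<z\le1}A_{F,x}(z)},&x\ge0,\\[2pt]-\sqrt{\inf_{z<0}A_{F,x}(z)},&x<0.\end{cases} \tag{6}$$
By inspection, $\rho_F\le\rho_G$ implies $h_F\ge h_G$. For the constant curve $\rho=\mu^2/2$, formula (6) gives $Y(x)=x-\mu$, which is exactly $\mu$-Gaussian DP.

**Definition 2 (Padding).** A padding is an $\varepsilon$-composition $p$ with $\Lambda_p''\ge C_0\varepsilon^2$ on $[0,1]$. The absolute constant $C_0$ is fixed in Appendix B.

For $\varepsilon\le1$ we have $\Lambda_r''\ge\varepsilon^2/2$ on $[0,1]$. So $r^{\otimes m_0}$ is a padding for $m_0=\lceil2C_0\rceil$.

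**Theorem 1.** For every $\varepsilon>0$, every $\varepsilon$-composition $F$ and every padding $p$,
$$h_{F\otimes p}\le F\qquad\text{and}\qquad F\otimes p\le h_F\qquad\text{on }(0,1).$$

*Proof outline.* Join $P_0$ to $P_1$ by an exponential family. Along it, the normal quantile of the rejection probability of a test satisfies a differential inequality, with equality for Neyman–Pearson tests. Formula (6) solves a nearby differential equation. The padding changes the vector field by more than the difference between the two. The full proof is in Appendix B. ∎

The signed square roots in (6) go back to Lugannani and Rice [15], and to the binomial inequalities of Zubkov and Serov [16]. Here they must control the trade-off function uniformly as $\varepsilon\to0$, for which we use a second-order estimate.

**Corollary 1.** If $F,G$ are $\varepsilon$-compositions and $\rho_F\le\rho_G$ on $\mathbb R$, then $G\otimes p\otimes p\le F$ for every padding $p$.

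*Proof.* We have $G\otimes p\otimes p\le h_{G\otimes p}\le h_{F\otimes p}\le F$. ∎

**Remark 1.** Let $f,g$ be nontrivial with bounded $L$, and let $R=\inf\rho_g/\rho_f$. A fixed power of $g$ is a padding. By Corollary 1 and data processing, the largest $j$ with $g^{\otimes k}\le f^{\otimes j}$ is $Rk-O(1)$. The rate $R$ is due to [13, Prop. 3].

### B. Composition Theorem for Double-DP Constraints

The left inequality in (1) involves only a bounded range of Rényi orders.

**Lemma 2.** Let $F,G$ be $\varepsilon$-compositions, $z_0>0$ and $j\in\mathbb N$. Suppose that $\rho_F\le\rho_G$ on $\mathbb R$, that $\rho_G\le\rho_F+j\rho_r$ on $(0,z_0]$, and that both of the following hold:

1. $I_F(z_0)\ge\ell$ or $\varepsilon z_0\ge\ell+3$;
2. $I_G(z_0)\ge\ell$ or $z_0\ge1$.

Then $G$ certifies $F$ with overhead $m=j+2m_0+2$ down to level $\beta$.

*Proof.* Corollary 1 gives the right inequality in (1). For the left one, put $F'=F\otimes r^{\otimes(2m-m_0)}$ and $G'=G\otimes r^{\otimes(m+m_0)}$. Then $\rho_{G'}+2\rho_r\le\rho_{F'}$ on $(0,z_0]$. By Theorem 1 it suffices to prove $Y_{F'}(x)\le Y_{G'}(x)$ for $0\le x\le\sqrt{2\ell}$.

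Since $A'(z)=(x^2-2I(z))/z^2$, the function $A$ is nonincreasing beyond any point where $I\ge\ell$. By condition 2, the supremum of $A_{G',x}$ over $(0,1]$ can be restricted to $z\le z_0$. It is therefore at most that of $A_{F',x}$.

It remains to show that $\sup_{z\ge1}A_{F',x}\le\sup_{z\ge1}A_{G',x}$. If $I_F(z_0)\ge\ell$, restrict the left supremum to $[1,\max(1,z_0)]$. Otherwise $\varepsilon z_0\ge\ell+3$, so $\Lambda_r(z_0)\ge\varepsilon z_0-2\ge\varepsilon z_0/2$. As $\Lambda(z)/z$ is nondecreasing, every $z\ge z_0$ then satisfies
$$A_{F',x}(z)\le A_{F',x}(z_0)+x^2/z_0\le A_{F',x}(z_0)+2\varepsilon\le A_{G',x}(z_0).\qquad\blacksquare$$

For symmetric $\varepsilon$-DP $f$, let $f^{[2]}$ be the double-DP guarantee given by Lemma 1 with the single node $a$. Its privacy loss has the same mean and variance as that of $f$. Let $f^{[3]}$ be the three-constraint guarantee given by the nodes $a,a$. Neither depends on $k$ or $\beta$.

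**Theorem 2.** Let $f_1,\dots,f_k$ be symmetric and $\varepsilon$-DP. Put $F=\bigotimes_i f_i$ and $V=\Lambda_F''(0)/\varepsilon^2$, and assume $V\ge15\ell$. Then, down to level $\beta$,

1. $\bigotimes_i f_i^{[2]}$ certifies $F$ with every overhead $m\ge C(1+\ell\varepsilon^2+\ell^2/V)$;
2. $\bigotimes_i f_i^{[3]}$ certifies $F$ with every overhead $m\ge C(1+\ell^2/V)$.

For a fixed nontrivial $f$, the quantity $V$ is proportional to $k$. The overhead therefore stays bounded as $k\to\infty$.

*Proof.* Let $N\in\{1,2\}$, $g_i=f_i^{[N+1]}$ and $G=\bigotimes_i g_i$. Put $v_i=K_{f_i}''(-a)=K_{g_i}''(-a)$, so that $\sum v_i=V$.

For both $f_i$ and $g_i$, (2) gives $\int y^2d\nu\le K''(0)\le ev_i$. Hence, for complex $|s|\le2$,
$$|M(s)-1|=\Big|\int(\cosh sy-\cosh ay)\,d\nu\Big|\le Cv_i.$$
The maximum principle now gives $|M_{g_i}-M_{f_i}|\le Cv_i|s^2-a^2|^{2N+1}$ on this disc. Since $M\ge1/2$ on $\mathbb R$, (5) yields
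$$\rho_G-\rho_F\le CV|s^2-a^2|^{2N}\rho_r\qquad(|s|\le1).$$

Let $\lambda=e\sqrt{2\ell/V}\le1$ and $z_0=\lambda/\varepsilon$. By (2), both $I_F(z_0)$ and $I_G(z_0)$ are at least $e^{-2}V\lambda^2/2=\ell$. For $0<z\le z_0$ we have $|s|\le1$ and $|s^2-a^2|\le\lambda(\lambda+\varepsilon)$.

Lemma 2 therefore applies with every $j\ge CV\lambda^{2N}(\lambda+\varepsilon)^{2N}$. This threshold is $O(\ell\varepsilon^2+\ell^2/V)$ for $N=1$ and $O(\ell^2/V)$ for $N=2$. ∎

## IV. The Number of Constraints for Approximating $f$-DP Composition

### A. Upper Bound

**Theorem 3.** There are absolute constants $C$ and $m_1$ with the following property. For all $k$ and all symmetric $\varepsilon$-DP functions $f_1,\dots,f_k$, there are $\varepsilon$-DP guarantees $g_1,\dots,g_k$, each with at most $C\ell^{1/4}$ constraints, such that $\bigotimes_i g_i$ certifies $\bigotimes_i f_i$ with every overhead $m\ge m_1$ down to level $\beta$. Equal $f_i$ receive equal $g_i$.

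*Proof outline.* Give each mechanism a share $\theta$ of a constant budget of queries. Its function $K_f$ must then be approximated within $O(\theta T)$ on each block $T\le s\le2T$.

When $\theta T>1$, convexity achieves this with about $\ell^{1/4}(\theta T)^{-1/4}$ nodes. When $\theta T\le1$, analyticity achieves it with about $\ell^{1/4}(\theta T)^{1/4}\log(e/(\theta T))$ nodes. Both bounds sum to $O(\ell^{1/4})$ over dyadic $T$. The full proof is in Appendix C. ∎

**Remark 2 (Approximate DP).** An arbitrary symmetric $f$ is a mixture of randomized responses with levels in $[0,\infty]$. Lowering every level above $\varepsilon$ to $\varepsilon$ gives an $\varepsilon$-DP function $f_\circ$. If $f\ge f_{\varepsilon,\delta}$, then for $t+k\delta\le1$,
$$f_\circ^{\otimes k}(t+k\delta)-k\delta\le f^{\otimes k}(t)\le f_\circ^{\otimes k}(t).$$
Indeed, by [5], a level $u>\varepsilon$ can be simulated by revealing the hypothesis with probability $(e^u-e^\varepsilon)/(e^u+1)$ and running $r$ otherwise. These probabilities average to at most $\delta$. So Theorems 2 and 3 extend to such $f$ with this additive error.

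### B. Lower Bound

**Theorem 4.** Fix $\varepsilon\in(0,1]$ and $m\ge1$. For all sufficiently large $\ell$, there are a symmetric $\varepsilon$-DP function $f$ and an integer $k$ with the following property. If $g$ is symmetric and $\varepsilon$-DP, and $g^{\otimes k}$ certifies $f^{\otimes k}$ with overhead $m$ down to level $\beta$, then $g$ has at least
$$N=\big\lfloor(\ell/(6200m))^{1/4}\big\rfloor$$
constraints.

*Proof.* Let $k=30mN^2$. Let $f$ be the mixture of randomized responses of levels $\varepsilon i/N$, $0\le i\le N$, with weights proportional to $e^{-25i^2}$.

Put $s_i=50iN$ and $\eta=25N$. For $1\le i\le N$ and $|s-s_i|\le\eta$, the sum $\sum_je^{sj/N-25j^2}$ is at most four times its $i$th term. Hence
$$|K_f(s)-(si/N-25i^2)|\le2. \tag{7}$$
All these $s$ lie in $[1,75N^2]$, so $mK_r(s)/k\le ms/k\le5/2$.

The right inequality in (1) and data processing give $kK_f\le kK_g+mK_r$. For the reverse direction, note that the profile of $g^{\otimes k}\otimes r^{\otimes m}$ vanishes beyond $(k+m)\varepsilon$. The left inequality in (1), with (3) and (4), therefore gives
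$$e^{kK_g+mK_r}\le e^{kK_f+2mK_r}+2z\beta e^{z(k+m)\varepsilon}.$$
Here $z\varepsilon\le100N^2$, so $z(k+m)\varepsilon\le\ell/2$ and the last term is at most $1$ for large $\ell$. Since $K_f,K_r\ge0$ on this range, we conclude that $|K_g-K_f|\le7/2$ there.

Let $y$ have the law $e^{s_iy}d\nu_g/M_g(s_i)$. By (7),
$$\mathbb E\,e^{\pm\eta(y-i/N)}=\exp\big(K_g(s_i\pm\eta)-K_g(s_i)\mp\eta i/N\big)\le e^{11}.$$
Some point of the support of $\nu_g$ therefore satisfies $\eta|y-i/N|\le11+\log2$, and so $|y-i/N|<1/(2N)$. For $i=1,\dots,N$ these points are positive and distinct. ∎

### C. Example: Laplace Mechanism

Approximation from below cannot achieve Theorems 2 and 3, even at the single point $t=1/2$.

**Proposition 1.** Let $f$ be the trade-off function of the $\varepsilon$-DP Laplace mechanism. Let $g\le f$ be $\varepsilon$-DP with $n$ constraints. If $g^{\otimes k}$ certifies $f^{\otimes k}$ with overhead $m\ge m_0$ down to any level, then $n\ge c\sqrt{k\varepsilon/m}$.

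*Proof.* Formula (6) gives $h_F(1/2)=\Phi(-\sqrt{2\rho_F(0)})$. With $F=f^{\otimes k}$ and $G=g^{\otimes k}$, Theorem 1 and (1) give, at $t=1/2$,
$$h_{F\otimes r^{\otimes3m}}\le F\otimes r^{\otimes2m}\le G\otimes r^{\otimes m}\le h_G.$$
Hence $k(\rho_g(0)-\rho_f(0))\le3m\rho_r(0)\le Cm\varepsilon^2$.

By (3), $\rho(0)=\int_0^\infty\delta(u)(1+e^{-u})\,du$. The Laplace profile is $\delta_f(u)=1-e^{(u-\varepsilon)/2}$ on $[0,\varepsilon]$. As a function of $e^u$, it has second derivative at least $c$. The function $\delta_g\ge\delta_f$ is piecewise affine in $e^u$, with at most $n+1$ pieces. A piece of length $l$ contributes area at least $cl^3$ to the difference. Thus $\rho_g(0)-\rho_f(0)\ge c\varepsilon^3/n^2$. ∎

## V. Concluding Remarks

With constant overhead, the worst-case number of constraints is $\Theta(\log^{1/4}(1/\beta))$, uniformly in the number of mechanisms. For long compositions, the double-DP guarantees studied in [1] already represent every pure $f$-DP guarantee.

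We have not evaluated $C_0$, and a small explicit value is needed before the certificates can be used numerically. Theorem 4 concerns a single $\varepsilon$-DP guarantee used for all $k$ mechanisms. Lastly, the mechanisms may be chosen adaptively, but their guarantees $f_i$ are fixed in advance.

## Appendix

### A. Proof of Lemma 1

Continuous functions $u_1,\dots,u_d$ form a Chebyshev system on $[0,1]$ if every nontrivial linear combination has at most $d-1$ zeros. We use the principal representation theorem [18, Ch. II]. If $d=2N+1$, then for every finite positive measure on $[0,1]$ there is a positive measure with the same $d$ integrals, supported on $1$ and at most $N$ other points.

Take the functions $y\mapsto\partial_s^i\cosh(sy)$ at the points $a,\xi_1,\xi_1,\dots,\xi_N,\xi_N$, where $i$ is less than the multiplicity of the point in this list. A nontrivial combination is a nonzero even exponential polynomial from a space of dimension $2d$. It has at most $2d-1$ real zeros with multiplicity, hence at most $d-1$ zeros in $[0,1]$.

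Apply the theorem to the image of $\nu$ under $y\mapsto|y|$, and symmetrize. This gives an even measure $\nu'$ on a set $\{\pm1,\pm y_1,\dots,\pm y_N\}$ that satisfies item 1. The condition at $a$ normalizes $\nu'$, so it defines $g$. If $\nu$ itself is supported on this set, take $g=f$.

Otherwise, let $D=M_g-M_f$ and $\pi(y)=\prod_j(y^2-y_j^2)^2$. Then
$$(\partial_s^2-1)\,\pi(\partial_s)D=\int(1-y^2)\pi(y)e^{sy}\,d\nu>0.$$
By Rolle's theorem, each real first-order factor of this operator removes at most one real zero. So $D$ has at most $4N+2$ real zeros with multiplicity, and these are exactly the prescribed ones. Thus $D/(s^2-a^2)$ does not change sign.

If $\nu'(\{1\})\le\nu(\{1\})$, then $\pi(\partial_s)D<0$, and $D$ would have at most $4N$ zeros. Hence $\nu'(\{1\})>\nu(\{1\})$, and $D>0$ for large $s$. Item 2 follows from (5). ∎

### B. Proof of Theorem 1

Call $S$ *standard* if it is a nondegenerate finite sum of independent centered variables, each ranging in an interval of length $2$. Let $K$ be its log-Laplace transform, $\sigma^2=K''(0)$ and $I(v)=vK'(v)-K(v)$. Define
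$$q(x)=\inf_{v>0}\frac{K(v)+x^2/2}{v}\quad(x\ge0),\qquad q(x)=\sup_{v<0}\frac{K(v)+x^2/2}{v}\quad(x<0).$$
Set $b(x)=q(x)/x$, which is continuous with $b(0)=\sigma$. Define also
$$W(x)=\max\{\mathbb E[S\psi]:0\le\psi\le1,\ \mathbb E\psi=\Phi(-x)\},\qquad w(x)=W(x)/\varphi(x).$$
We have $S\psi\le t\psi+(S-t)_+$, with equality for tests with threshold $t$. Hence threshold tests attain the maximum, and
$$W(x)=\min_tJ(t),\qquad J(t)=t\Phi(-x)+\mathbb E(S-t)_+. \tag{8}$$

If $Y$ is standard with variance $\tau^2$, the Berry–Esseen theorem [20, Ch. V] gives $\sup_y|\mathbb P(Y\le y)-\Phi(y/\tau)|\le C/\tau$. Consequently, for an absolute constant $d$,
$$\mathbb P(y\le Y\le y+1)\le C/\tau,\qquad \mathbb P(|Y|\le d)\ge c/(1+\tau). \tag{9}$$
For the second bound, use Chebyshev's inequality when $\tau\le d/2$.

**Lemma 3.** There is an absolute $C_1$ such that every standard $S$ satisfies $|w(x)-b(x)|\le C_1/(1+\sigma+|x|)$ for all $x\in\mathbb R$.

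Steps 1–3 prove the lemma. Replacing $(S,\psi)$ by $(-S,1-\psi)$, we may assume $x\ge0$. Steps 4–5 deduce the theorem.

#### 1) A second-order estimate

We claim that for $\sigma\ge C$ and $|y|\le c\sigma$,
$$\mathbb E(S-q(y))_+=b(y)\varphi(y)-q(y)\Phi(-y)+O(\varphi(y)/\sigma). \tag{10}$$
The main term is a known saddle-point approximation [17]. We need the error bound without any smoothness or lattice assumption. By reflection and continuity, it suffices to treat $y>0$.

By (2), the equation $I(v)=y^2/2$ has a small positive solution $v\asymp y/\sigma$, and $q(y)=K'(v)$. Put
$$\tau^2=K''(v)\asymp\sigma^2,\qquad \kappa=K'''(v),\qquad \omega=v\tau,\qquad \gamma=\frac{\kappa v}{6\tau^2}=O(v).$$
Expanding $K(0)=K'(0)=0$ around $v$ gives
$$y=\omega(1-\gamma+O(v^2)),\qquad b(y)=\tau(1-2\gamma+O(v^2)). \tag{11}$$

Under the law tilted by $v$, the variable $Y=S-q(y)$ is standard. Let $\chi$ be its characteristic function. Fourier inversion gives
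$$e^{y^2/2}\,\mathbb E(S-q(y))_+=\mathbb E_v[Y_+e^{-vY}]=\frac1{2\pi}\int\frac{\chi(u)}{(v+iu)^2}\,du. \tag{12}$$
Let $\chi_0(u)=e^{-\tau^2u^2/2}(1+\kappa(iu)^3/6)$. For a small absolute $u_0$ and $|u|\le u_0$, expansion of $\log\chi$ gives
$$|\chi-\chi_0|\le C(\tau^2u^4+\tau^4u^6)e^{-\tau^2u^2/4}.$$
After division by $u^2$, the right side has integral $O(1/\tau)$.

For the remaining frequencies, let $\tilde X_i$ be the symmetrized summands of $Y$, and put $\Psi(u)=2\sum_i\mathbb E\sin^2(u\tilde X_i/2)$. Then $|\chi|\le e^{-\Psi/2}$, the function $\sqrt\Psi$ is even and subadditive, and $\Psi(u)\ge c\tau^2u^2$ for $|u|\le1$. If $u_*$ minimizes $\Psi$ on a unit interval, then on that interval
$$4\Psi(u)\ge\Psi(u-u_*)\ge c\tau^2(u-u_*)^2.$$
So $|\chi|$ has integral $O(1/\tau)$ over every unit interval, and $\int_{|u|>u_0}|\chi|u^{-2}du=O(1/\tau)$. The same bound holds for $\chi_0$. We may therefore replace $\chi$ by $\chi_0$ in (12) at cost $O(1/\tau)$.

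Put $B(\omega)=\int_0^\infty te^{-\omega t}\varphi(t)\,dt$. Two integrations by parts give
$$\int_0^\infty te^{-\omega t}\varphi'''(t)\,dt=\omega\big(2B(\omega)+\omega B'(\omega)\big).$$
Hence (12) equals
$$\tau B(\omega)-\gamma\tau\big(2B(\omega)+\omega B'(\omega)\big)+O(1/\tau).$$
We have $\omega^j|B^{(j)}(\omega)|\le C/\omega^2$ for $j=0,1,2$, and $\tau v^2/\omega^2=1/\tau$. By (11) and Taylor's theorem, the last display is $b(y)B(y)+O(1/\tau)$. Since $e^{-y^2/2}B(y)=\varphi(y)-y\Phi(-y)$, this proves (10).

Differentiating $I(v)=y^2/2$ and using (11) also gives, on the same range,
$$q'(y)=y/v\asymp\sigma,\qquad b'(y)=(q'(y)-b(y))/y=O(1). \tag{13}$$

#### 2) The central range

Let $H$ be a large absolute constant, and suppose that $\sigma\ge H$ and $x\le\sigma/H$. For $|y-x|\le H/\sigma$, estimate (10) applies, and $\varphi(y)\asymp\varphi(x)$ with constants independent of $H$. Thus $J(q(y))=J_0(y)+O(\varphi(x)/\sigma)$, where
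$$J_0(y)=q(y)(\Phi(y)-\Phi(x))+b(y)\varphi(y).$$
Its derivative is $J_0'(y)=q'(y)(\Phi(y)-\Phi(x))+b'(y)\varphi(y)$. By (13), for $|u|\le H/\sigma$,
$$J(q(x+u))/\varphi(x)\ge b(x)+c\sigma u^2-C|u|-C/\sigma,$$
while $J(q(x))/\varphi(x)\le b(x)+C/\sigma$.

Fix $H$ so large that the values at $u=\pm H/\sigma$ exceed the value at $u=0$. Since $J$ is convex, its minimum lies between these two points. By (8), $w(x)=b(x)+O(1/\sigma)$, as required.

#### 3) The remaining range

Now $\sigma\le H\max(1,x)$. Let $x_0$ be a large absolute constant. If $x\le x_0$, then $\sigma$, $w(x)$ and $b(x)$ are all bounded; for $b$, take $v=x$ in the infimum.

So let $x>x_0$ and $\sigma\le Hx$, and write $q=q(x)$. Then $q\le K(1)+x^2/2\le Cx^2$. Since $0\le1/x-\Phi(-x)/\varphi(x)\le x^{-3}$, it suffices to show
$$|W(x)/\Phi(-x)-q|\le C.$$
Put $v_1=1/(2eH)$. By (2), $I(v)\le x^2/8$ for $0\le v\le v_1$.

*Upper bound.* If the infimum defining $q$ is not attained, then $q=\operatorname{ess\,sup}S$ and the bound is immediate. Otherwise it is attained at some $v>v_1$ with $I(v)=x^2/2$ and $K'(v)=q$. Let $\tau^2=K''(v)$. Then (2) gives $x\le\tau ve^v\le\tau e^{2v}$. Tilting by $v$ and summing (9) over unit intervals yields
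$$\mathbb E(S-q-2)_+\le Ce^{-x^2/2-2v}/\tau\le Ce^{-x^2/2}/x\le C\Phi(-x).$$
Take $t=q+2$ in (8).

*Lower bound.* Let $\eta>d+1$ be a large absolute constant. As $W\ge0$, we may assume $q>\eta$. Choose $v>0$ with $K'(v)=q-\eta$. The definition of $q$ gives $I(v)\le x^2/2-v\eta$, and (2) gives $\sqrt{K''(v)}\le Hxe^v$. By tilting and (9),
$$\mathbb P(S\ge q-\eta-d)\ge ce^{-I(v)-v(d+1)}/x.$$
If $v\le v_1$, then $I(v)\le x^2/8$, and the right side exceeds $\Phi(-x)$ once $x_0$ is large. If $v>v_1$, it exceeds $\Phi(-x)$ once $\eta$ is large. A test supported on this event gives $W(x)\ge(q-\eta-d)\Phi(-x)$. This proves Lemma 3.

#### 4) The effect of padding

Let $S'$ be standard and independent of $S$, with standard deviation $\sigma'\ge1$. Tildes refer to $S+S'$.

For $x>0$, put $v_0=\min\{1,x/(e\tilde\sigma)\}$. By (2), $\tilde I\le x^2/2$ on $[0,v_0]$. The infimum defining $\tilde q(x)$ can therefore be restricted to $v\ge v_0$. There,
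$$K_{S'}(v)/v\ge K_{S'}(v_0)/v_0\ge e^{-2}\sigma'^2v_0/2.$$
Hence
$$\tilde b(x)-b(x)\ge\frac{\sigma'^2}{2e^3(\tilde\sigma+|x|)}\ge\frac{\sigma'}{2e^3(1+\sigma+|x|)}.$$
By reflection and continuity, this holds for all $x$. Set $C_0=1+(2e^3C_1)^2$. If $\sigma'^2\ge C_0$, Lemma 3 gives
$$w<\tilde b\qquad\text{and}\qquad b<\tilde w\qquad\text{on }\mathbb R. \tag{14}$$

#### 5) Integration from $P_0$ to $P_1$

If $F(t)=1-t$, then $h_F=F$ and the theorem follows from monotonicity. Assume otherwise, and let $dP_z=e^{zL-\Lambda(z)}dP_0$ for $z\in[0,1]$.

Under $P_z$, the variable $(L-\Lambda'(z))/\varepsilon$ is standard. Denote its functions by $w_z,b_z,q_z$, and use tildes for $F\otimes p$. By Definition 2, (14) holds for every $z\in[0,1]$.

For a test $\psi$ with type I error $\Phi(-x)$, define $X(z)$ by $\mathbb E_z\psi=\Phi(-X(z))$. Then $X(0)=x$, and the type II error is $\Phi(X(1))$. Since $\frac{d}{dz}\mathbb E_z\psi=\mathbb E_z[(L-\Lambda'(z))\psi]$,
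$$X'\ge-\varepsilon w_z(X), \tag{15}$$
with equality for Neyman–Pearson tests.

Next, let $u$ be the infimum of $(\Lambda(z)+x^2/2)/z$ over $z>0$ if $x\ge0$, and its supremum over $z<0$ if $x<0$. Let $z_*\in[-\infty,\infty]$ be the point at which $u$ is attained or approached. Put
$$\Gamma(z)=\Lambda(z)-uz+x^2/2\ge0,\qquad Z(z)=\operatorname{sgn}(z_*-z)\sqrt{2\Gamma(z)}.$$
Since $\Lambda''>0$, the function $Z$ is continuously differentiable on $[0,1]$. We have $Z(0)=x$ and
$$Z(1)=\operatorname{sgn}(z_*-1)\sqrt{x^2-2u}=Y_F(x).$$
For $x\ge0$, the last equality uses that $A_{F,x}$ is unimodal on $(0,\infty)$ and vanishes at $1$.

For $z<z_*$, the definition of $q_z$ gives
$$\varepsilon q_z(Z(z))=u-\Lambda'(z)+\inf_{\zeta>0}\Gamma(z+\zeta)/\zeta=u-\Lambda'(z).$$
The same identity holds for $z>z_*$, with a supremum over $\zeta<0$. As $ZZ'=\Lambda'-u$, we obtain
$$Z'=-\varepsilon b_z(Z), \tag{16}$$
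which extends to $z=z_*$ by continuity.

By (14)–(16), $X'>\tilde Z'$ wherever $X=\tilde Z$. Both start at $x$, so $X(1)\ge\tilde Z(1)$. This proves $F\ge h_{F\otimes p}$.

Likewise, the Neyman–Pearson test for $F\otimes p$ satisfies $\tilde X'<Z'$ wherever $\tilde X=Z$. So $\tilde X(1)\le Z(1)$, which proves $F\otimes p\le h_F$. ∎

### C. Proof of Theorem 3

Trivial factors can be left unchanged, so assume there are none. Let $F$ and $V$ be as in Theorem 2. If $V\ge15\ell^2$, three constraints suffice by that theorem. Assume $V<15\ell^2$.

#### 1) The range of orders

Put $J_i(s)=\int_0^suK_{f_i}''(u)\,du$ and $J=\sum_iJ_i$. Let $s_0$ be the least $s\in[1,\ell+3]$ with $J(s)\ge\ell$, or $\ell+3$ if there is none.

Set $z_0=1/2+s_0/\varepsilon\ge1$. Since $I_F(z_0)\ge J(s_0)$, conditions 1 and 2 of Lemma 2 hold.

Let $U=s_0+2$. By (2), $J(U)\le CJ(s_0)$ and $J(1)\le CV$. Therefore
$$J(U)\le C\ell\ \text{ if }s_0>1,\qquad J(U)\le C\ell^2\ \text{ in all cases.} \tag{17}$$
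The weights $\theta_i=J_i(U)/J(U)$ sum to $1$. Fix $i$, and write $f,M,K,\theta$ for its data and $\iota=J_i(U)$. We will choose $O(\ell^{1/4})$ nodes in Lemma 1 so that
$$|K_g(s)-K(s)|\le C\theta\,\frac{|s^2-a^2|}{1+s}\qquad(0\le s\le s_0). \tag{18}$$
By (5) and evenness, summing over $i$ then gives $\rho_G\le\rho_F+C\rho_r$ on $(0,z_0]$. Lemma 1 gives $\rho_G\ge\rho_F$, so Lemma 2 proves the theorem.

Let $\mu$ be the measure with density $K''\le1$. We have $\mu([0,\infty))\le1$. For each power of two $T\in[1,s_0]$,
$$\mu_T:=\mu([T/2,U])\le\min\{1,2\iota/T\}\le\sqrt{2\iota/T}. \tag{19}$$
All nodes below depend only on $K$, $\theta$ and $s_0$. Lemma 1 is applied once, to the whole list. Write $D=M_g-M$.

#### 2) A local estimate

Include the node $U$ twice, so that $M_g''(U)=M''(U)$. We first show that
$$|D(s)|\le C\iota U^2\quad\text{for complex }|s|\le U,\qquad\text{if }\iota U^2\le1. \tag{20}$$
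By (2), $K''\le C\iota$ on $[0,U]$. So $K(U)\le C$ and $K'(U)^2\le C\iota$, which give $M''(U)\le C\iota$. Hence $|D''|\le2M''(U)\le C\iota$ on the disc. Since $D$ is even and $D(a)=0$, (20) follows.

For an interval $Q$, let $9Q$ be the concentric interval nine times as long. Call $Q$ *good* if $9Q\subseteq[-U,U]$ and $|Q|\,\mu(9Q)\le1$. Every interval of length at most $1/4$ that meets $[0,s_0]$ is good.

Let $Q$ be good, with center $\xi$. Suppose that the nodes include the absolute values of the endpoints of $9Q$, and $n$ copies of $\xi$. Let $\alpha$ be the affine function that agrees with $K$ at these endpoints.

By convexity, $K_g\le\alpha$ and $K\le\alpha\le K+9$ on $9Q$. Also $|M(s)|\le M(\operatorname{Re}s)$, and likewise for $M_g$. So $|De^{-\alpha}|\le2$ on the complex disc with diameter $9Q$. Together with (20), this gives $|De^{-\alpha}|\le C\min\{1,\iota U^2\}$ on that disc.

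The function $D$ has a zero of order at least $2n$ at $\xi$. By the Schwarz lemma,
$$|D(s)e^{-\alpha(s)}|\le C\min\{1,\iota U^2\}\,4^{-n}\qquad(|s-\xi|\le|Q|). \tag{21}$$

For $\theta T\le1$, let $n_T$ be the least integer $n\ge0$ with $\min\{1,\iota U^2\}4^{-n}\le\theta T$. Since $\iota U^2/\theta\le C\ell^4$ by (17),
$$n_T\le\min\{1+\log(1/(\theta T)),\ C\log\ell\}. \tag{22}$$

#### 3) Placing the nodes

*The block $[0,1]$.* Use its four quarters as good intervals, with $n=n_1$. The function $e^\alpha$ is bounded on the corresponding discs. So (21) and Cauchy's estimate give $|D''|\le C\theta$ on $[0,1]$, and hence on $[-1,1]$. As $D(\pm a)=0$, we get $|D(s)|\le C\theta|s^2-a^2|$. This proves (18) on $[0,1]$, because $M,M_g\ge1/2$.

*Blocks $[T,2T]$ with $\theta T\le1$.* Split the block into eight equal intervals. Repeatedly discard the intervals that miss $[0,s_0]$ and bisect those that are not good. Use the resulting good intervals with $n=n_T$. By (21), $0\le K_g-K\le D/M\le C\theta T$ on them, which gives (18).

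To count these intervals, consider the bisected intervals of a given length $l$. There are at most $T/l$ of them. Only $O(1)$ violate $9Q\subseteq[-U,U]$. The others satisfy $9Q\subseteq[T/2,U]$ and $\mu(9Q)>1/l$, so there are at most $9l\mu_T$ of those. Summing over the $O(\log\ell)$ dyadic lengths, the block has
$$O\big(\sqrt{T\mu_T}+\log\ell\big)$$
good intervals. Each contributes $n_T+2$ nodes.

*Blocks $[T,2T]$ with $\theta T>1$.* Let $j=\lceil\sqrt{\mu_T/\theta}\rceil$. Cut $[T,\min(2T,s_0)]$ into at most $2j$ intervals, each of length at most $T/j$ and $\mu$-mass at most $\mu_T/j$. Take their endpoints as nodes. On each interval, $K_g$ lies between $K$ and the chord of $K$. Hence $0\le K_g-K\le T\mu_T/j^2\le\theta T$, which gives (18).

#### 4) Counting the nodes

If $s_0=1$, only the blocks $[0,1]$ and $[1,2]$ occur, and they use $O(\log^2\ell)$ nodes.

If $s_0>1$, then $\iota\le C\theta\ell$ by (17). So (19) gives
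$$\sqrt{T\mu_T}\le C\ell^{1/4}(\theta T)^{1/4},\qquad \sqrt{\mu_T/\theta}\le C\ell^{1/4}(\theta T)^{-1/4}.$$
There are $O(\log\ell)$ blocks. By (22), the total number of nodes is at most
$$C\log^3\ell+C\ell^{1/4}\Big(\sum_{\theta T\le1}(\theta T)^{1/4}\log\frac e{\theta T}+\sum_{\theta T>1}(\theta T)^{-1/4}\Big)\le C\ell^{1/4}.$$
Equal $f_i$ have the same data, so they can be given the same $g_i$. ∎
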